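# Optimal Multipoint Methods That Converge from Every Starting Point for Monotone Functions with a One-Sided Schwarzian Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $n\ge4$ and $\kappa\ge0$ we construct an iteration without memory that uses $n-1$ values of $f$ and one value of $f'$, and has the optimal order $2^{n-1}$. It converges from every real starting point whenever $f\in C^3(\mathbb R)$ has a zero, $f'$ never vanishes, and the Schwarzian derivative of $f$ is at most $2\kappa^2$. No bracket or line search is used. For $\kappa=0$ the iteration is rational, and the class contains the quantile equations of all smooth positive log-concave densities on the line. On this class the error obeys a uniform estimate whose order is the Fibonacci number $F_{n+1}$, and no deterministic algorithm with $n$ evaluations has a higher uniform order. For $\kappa=0$ and $n\ge5$ we also prove an explicit doubly exponential error bound, valid from the first step. The resulting worst-case number of evaluations is optimal, up to a factor depending only on $n$, among all deterministic algorithms with or without memory. All results concern exact arithmetic.

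## 1. Introduction

A method for solving $f(x)=0$ should be fast near the root, and it should be able to get there. Newton's method

$$x_{k+1}=x_k-\frac{f(x_k)}{f'(x_k)} \tag{1.1}$$

converges quadratically near a simple root, but it diverges from distant starting points even for $f=\arctan$.

Local speed is now well understood. King [4] gave fourth-order methods with three evaluations. Kung and Traub [2] reached order $2^{n-1}$ with $n$ evaluations and conjectured that no method without memory does better. Colbrook [3] has proved their conjecture. Sharma and Sharma [1] obtained an eighth-order family by interpolating $f$ at three points $x,w,z$ with a linear fractional function, which gives

$$f'(z)\approx\frac{f[x,z]\,f[w,z]}{f[x,w]}. \tag{1.2}$$

Their convergence theorem assumes a sufficiently good initial guess, and their evidence for robustness is numerical.

Much less is known about arbitrary initial guesses. Bracketing methods [5] are reliable, but they need an initial enclosure and carry it from step to step. Monotone convergence theorems for multipoint methods, such as [6], assume convexity and a starting point on a prescribed side of the root. The closest results to ours involve the Schwarzian derivative

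$$Sf=\frac{f'''}{f'}-\frac32\Big(\frac{f''}{f'}\Big)^2 .$$

Halley's method converges from every starting point if $f'\ne0$ and $Sf<0$; see [7, 8]. It uses $f''$ and has efficiency index $3^{1/3}\approx1.442$. Segura's fourth-order method [8] also uses $f'''$, and its nonlocal convergence requires a monotonicity condition on $Sf$. We know of no earlier method of optimal order that converges globally on Halley's class.

In this paper we construct such methods for every $n\ge4$, with efficiency index $2^{1-1/n}\ge1.68$. We also allow any prescribed upper bound on $Sf$. For $Sf\le0$ we prove error bounds that contain no derivative bounds of $f$, together with matching lower bounds.

The construction starts from (1.2). When $w=x$, that formula never underestimates $|f'(z)|$ if $Sf\le0$. More is true: inverting both coordinates about the current point turns $f$ into a convex function with slope at most one. This is a form of the cross-ratio expansion used in interval dynamics, and our distortion estimate is a form of the real Koebe principle [9]. Linear fractional interpolation for root finding was studied by Jarratt and Nudds [10], and our extrapolation stage adapts the inverse interpolation of [2].

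Section 2 gives the definitions and Section 3 the methods. Section 4 proves the convergence theorems, and Section 5 the lower bounds. Section 6 presents particular cases, and Section 7 concludes.

## 2. Basic Definitions

**Definition 2.1.** An iteration $x\mapsto x^+$ has *order* at least $p$ if $x^+-r=O(|x-r|^p)$ as $x\to r$, for every $f$ that is smooth near a simple zero $r$. The constant may depend on $f$. With $n$ evaluations per step, the *efficiency index* is $p^{1/n}$. The iteration is *optimal* if $p=2^{n-1}$.

**Definition 2.2.** For $\kappa\ge0$, the class $\mathcal S_\kappa$ consists of all $f\in C^3(\mathbb R)$ that have a zero $r$ and satisfy $f'\neq0$ and $Sf\le2\kappa^2$ everywhere.

Direct differentiation shows that $|f'|^{-1/2}$ and $f\,|f'|^{-1/2}$ both solve

$$u''+\tfrac12(Sf)\,u=0. \tag{2.1}$$

Thus $Sf\le0$ exactly when $|f'|^{-1/2}$ is convex. In particular, this holds if $|f'|$ is log-concave.

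**Definition 2.3.** Let $f\in\mathcal S_0$ have range $(a,b)$. The hyperbolic distance on the range is

$$d(y,y')=\Big|\int_y^{y'}\Big(\frac1{v-a}+\frac1{b-v}\Big)dv\Big|,$$

where an infinite endpoint contributes zero. The *error* of a point $x$, and the *difficulty* of a starting point $x_0$, are

$$\rho(x)=1-\exp\big(-d(f(x),0)\big)\in[0,1),\qquad \Delta=d\big(f(x_0),f(2r-x_0)\big).$$

Both are unchanged by affine changes of $x$ and by scaling of $f$. The range is all of $\mathbb R$ only when $f$ is affine (see Section 4.3). Otherwise $\rho(x)$ is comparable to $|x-r|$ near $r$. If $f=H-p$ for a distribution function $H$, then $d(f(x),0)$ is the absolute difference of the log-odds of $H(x)$ and $p$, and $|H(x)-p|\le\rho(x)$.

**Definition 2.4.** An iteration has *uniform order* at least $p$ on $\mathcal S_0$ if $\rho(x^+)\le C\rho(x)^p$, with one constant $C$, for all $f\in\mathcal S_0$ and all $x\in\mathbb R$.

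We write $F_0=0$, $F_1=1$, $F_{j+1}=F_j+F_{j-1}$, and $\varphi=(1+\sqrt5)/2$.

## 3. The Method

Fix $x$ with $f(x)\ne0$, and let $h=-f(x)/f'(x)$. Introduce a coordinate $X$ by

$$\xi(X)=x+\frac hX\quad(\kappa=0),\qquad 
\xi(X)=x+\frac{\operatorname{sgn}h}{\kappa}\operatorname{arccot}\frac{X}{\kappa|h|}\quad(\kappa>0), \tag{3.1}$$

where arccot takes values in $(0,\pi)$. Let $\mathcal D=(0,\infty)$ if $\kappa=0$, and $\mathcal D=\mathbb R$ if $\kappa>0$. As $X$ decreases through $\mathcal D$, the point $\xi(X)$ moves away from $x$ in the direction of $h$. It covers a half-line if $\kappa=0$, and an interval of length $\pi/\kappa$ otherwise. Put

$$t(X)=\frac{f(\xi(X))}{f(x)},\qquad Y(X)=\frac{t(X)}{1-t(X)},\qquad \Phi(X)=X-Y(X). \tag{3.2}$$

One evaluation of $f$ gives all three quantities.

**Lemma 3.1.** *If $f\in\mathcal S_\kappa$, then $Y$ is convex on $\mathcal D$, with $Y>-1$, $0<Y'\le1$ and $Y(+\infty)=+\infty$.*

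*Proof.* After a reflection of $x$ and a change of sign of $f$, we may assume $f'>0$ and $h>0$. Let $s=\xi-x>0$. Let $\sigma(s)=\sin(\kappa s)/\kappa$, or $\sigma(s)=s$ if $\kappa=0$. Then

$$X=h\frac{\sigma'}{\sigma},\qquad \frac{dX}{ds}=-\frac h{\sigma^2},\qquad Y=-1+\frac{hf'(x)}{f(x+s)-f(x)}.$$

This gives $Y>-1$, the limit at $+\infty$, and

$$Y'(X)=\Big(\frac{\sigma}{u}\Big)^2,\qquad u(s)=\frac{f(x+s)-f(x)}{\sqrt{f'(x)f'(x+s)}}. \tag{3.3}$$

Here $u(0)=0$ and $u'(0)=1$. By (2.1),

$$(u'\sigma-u\sigma')'=(\kappa^2-\tfrac12Sf)\,u\sigma\ge0 .$$

So $u/\sigma$ is nondecreasing in $s$ and starts from $1$. Hence $Y'\le1$, and $Y'$ is nondecreasing in $X$. ∎

We now define the method $M_{n,\kappa}$. Write $t_j=t(X_j)$ and $Y_j=Y(X_j)$. The first stage is

$$X_1=1,\qquad X_2=\Phi(X_1),\qquad Z=X_1-\frac{Y_1^2}{Y_1-Y_2},\qquad X_3=Z-\frac{2Z}{1+Z^2}\cdot\frac{Y_2^2}{1+16Y_2^2}. \tag{3.4}$$

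Thus $Z$ is the zero of the secant of $Y$ through $X_1$ and $X_2$. If $n=4$, put $X_*=X_3$.

If $n\ge5$, continue by polynomial extrapolation to $t=0$:

$$X_{j+1}=\sum_{i=1}^j\Phi(X_i)\prod_{\substack{1\le l\le j\\ l\ne i}}\frac{t_l}{t_l-t_i},\qquad j=3,\dots,n-2. \tag{3.5}$$

Then limit the influence of the extrapolation by setting

$$T=\Phi(X_3),\qquad \eta=\frac{TY_2}{6(1+T^2)(1+Y_2^2)},\qquad 
X_*=T+\frac{X_{n-1}-T}{1+\big((X_{n-1}-T)/\eta\big)^{2^{n-1}}}. \tag{3.6}$$

In both cases the new iterate is

$$x^+=\xi(X_*).$$

There are two conventions. If $f$ vanishes at an evaluated point, that point is returned and the iteration stops. If a division by zero occurs in (3.5) or (3.6), including the computation of their nodes, we take $X_*=T$. For $\kappa=0$, the nodes from (3.5) may have $X_j<0$; formulas (3.1) and (3.2) still apply to them.

The method uses $f(x)$, $f'(x)$ and $t_1,\dots,t_{n-2}$, which makes $n$ evaluations. For $n\ge5$, whatever value (3.5) produces,

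$$|X_*-T|\le|\eta|. \tag{3.7}$$

## 4. Convergence of the Method

If an evaluated point is the root, the theorems below are immediate. We exclude this case in the lemmas and proofs.

### 4.1. Local order

The following lemma serves both for the order and for the uniform order.

**Lemma 4.1.** *Suppose that each value $t\in[-\frac12,\frac12]$ is attained at $X(t)=t/(1-t)+G(t)$, where $|G-1|,|G'|,|G''|\le\delta$. If $\delta$ is small enough, depending only on $n$, then no division by zero occurs, and*

$$t_1=O(\delta),\qquad t_2=O(\delta t_1),\qquad t_{j+1}=O(\delta\,t_{j-1}t_j)\quad(2\le j\le n-2), \tag{4.1}$$

$$t(X_*)=O\big(|t_{n-1}|+\delta^{2^{n-1}}\big). \tag{4.2}$$

*The constants depend only on $n$.*

*Proof.* Let $R=G(0)$. For small $\delta$ we have $\frac14\le X'(t)\le5$. So $t(X)$ is comparable to $X-R$ when $|X-R|\le\frac18$. Also $\Phi(X(t))=G(t)$. The first two estimates now follow from

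$$X_1-R=1-G(0),\qquad X_2-R=G(t_1)-G(0).$$

Let $\Pi_{i,j}$ be the value at $0$ of the polynomial interpolating $G$ at $t_i,\dots,t_j$. Put $q=Y_2/Y_1=O(\delta)$. Since $G(t_1)=X_2$ and $G(t_2)=X_2-Y_2$,

$$\Pi_{1,2}=X_2-\frac{t_1Y_2}{t_1-t_2}=X_2-\frac{Y_2(1+Y_2)}{1-q}=Z-\frac{Y_2^2}{1-q}.$$

As $Z=1+O(\delta)$, comparison with (3.4) gives

$$X_3=\Pi_{1,2}+O(\delta t_2^2). \tag{4.3}$$

For $j\ge3$, formula (3.5) says that $X_{j+1}=\Pi_{1,j}$.

Suppose that $|t_{l+1}|\le|t_l|/2$ for all $l<j$. We claim that

$$E_{i,j}:=\Pi_{i,j}-R=O(\delta t_{j-1}t_j)\qquad(i<j).$$

For $i=j-1$ this is the error of linear interpolation. For $i\le j-2$ it follows by induction on $j-i$ from Neville's identity

$$E_{i,j}=\frac{t_iE_{i+1,j}-t_jE_{i,j-1}}{t_i-t_j},$$

because $|t_i-t_j|\ge|t_i|/2$ and $|t_{j-2}|\le|t_i|$. The claim and (4.3) give the estimate for $t_{j+1}$. This estimate implies $|t_{j+1}|\le|t_j|/2$, so (4.1) follows by induction.

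For $n=4$, (4.2) is immediate. For $n\ge5$, both $T-R=G(t_3)-G(0)$ and $X_{n-1}-R$ are $O(\delta t_3)$, while $|\eta|$ is comparable to $|t_2|$. Hence $(X_{n-1}-T)/\eta=O(\delta)$. By (3.6), $X_*-X_{n-1}=O(\delta^{2^{n-1}})$. ∎

**Theorem 4.2.** *For every $n\ge4$ and $\kappa\ge0$, the method $M_{n,\kappa}$ has order $2^{n-1}$.*

*Proof.* Let $f$ be smooth near a simple zero $r$, with local inverse $g$. Put $e=x-r$ and $y_0=f(x)$. Let $\tau(s)=\tan(\kappa s)/\kappa$, or $\tau(s)=s$ if $\kappa=0$. For $X>0$ we have $X=h/\tau(\xi-x)$.

Write $\tau(g(y)-g(y_0))=(y-y_0)U(y_0,y)$. The function $U$ is smooth near $(0,0)$, and $U(y_0,y_0)=1/f'(x)$. Therefore

$$\Gamma(y_0,y)=\frac1{\tau(g(y)-g(y_0))}-\frac{f'(x)}{y-y_0}$$

extends smoothly to a neighbourhood of $(0,0)$. By (3.2),

$$G(t)=1+h\,\Gamma(y_0,ty_0).$$

Thus $G-1=O(e)$ and $G^{(j)}=O(e^{j+1})$ on $[-\frac12,\frac12]$. Lemma 4.1 applies with $\delta=O(|e|)$.

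The remainder formula for polynomial interpolation now gives

$$t_{j+1}=O(e^{j+1}t_1\cdots t_j),\qquad 1\le j\le n-2.$$

For $j=2$ we have also used (4.3), whose last term is $O(e^3t_1t_2)$ because $t_2=O(e^2t_1)$. Starting from $t_1=O(e)$, induction gives $t_j=O(e^{2^j-1})$. By (4.2),

$$x^+-r=O\big(e\,t(X_*)\big)=O\big(e^{2^{n-1}}\big).\qquad∎$$

### 4.2. Global convergence

**Lemma 4.3.** *Let $f\in\mathcal S_\kappa$ and $n\ge4$. Then the step is defined, $X_*\in\mathcal D$, and*

$$Y(X_*)\ge-\frac13\,\frac{|Y_2|}{1+|Y_2|}. \tag{4.4}$$

*If $\kappa=0$ and $x^+$ lies beyond $r$, then $|x^+-r|\le|x-r|/4$.*

*Proof.* If $Y$ has no zero in $\mathcal D$, then $\kappa>0$ and $Y>0$ on $\mathbb R$. Also $Y_1\ne Y_2$, since $Y$ is strictly increasing and $X_1\ne X_2$. The assertions follow.

Now let $Y(R)=0$ with $R\in\mathcal D$. Since $0<Y'\le1$,

$$\Phi(X)\text{ lies between }R\text{ and }X\quad\text{for every }X\in\mathcal D. \tag{4.5}$$

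In particular, $X_2\in\mathcal D$, and $R$ is outside the open interval with endpoints $X_1,X_2$. By convexity, the secant through these points is at most $Y(R)=0$ at $R$. Its slope is positive, so $Z\ge R$.

Put $v=|Y_2|$. The inequalities $6v(1+v)\le1+16v^2$ and $1+v\le2(1+v^2)$ give

$$|X_3-Z|\le\frac{v}{6(1+v)},\qquad |\eta|\le\frac{v}{6(1+v)}. \tag{4.6}$$

If $\kappa=0$, then $R>0$ and $\frac78Z\le X_3\le Z$. For $n\ge5$ we also have $T\ge\frac78R$ and $|\eta|\le T/12$. So for every $n\ge4$,

$$X_*\ge\tfrac{77}{96}R>\tfrac45R.$$

This proves $X_*\in\mathcal D$ and the last assertion.

Finally, $Y$ is increasing and 1-Lipschitz, and $Y(Z)\ge0$. Hence $Y_3\ge-|X_3-Z|$. For $n\ge5$, (4.5) gives $Y(T)\ge\min(0,Y_3)$, and (3.7) gives $Y(X_*)\ge Y(T)-|\eta|$. Now (4.4) follows from (4.6). ∎

**Theorem 4.4.** *Let $n\ge4$, $\kappa\ge0$ and $f\in\mathcal S_\kappa$. From every $x_0\in\mathbb R$, the iterates of $M_{n,\kappa}$ are defined and converge to $r$. As long as $x_k\ne r$,*

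$$-\frac12<\frac{f(x_{k+1})}{f(x_k)}<1. \tag{4.7}$$

*Proof.* The ratio equals $Y(X_*)/(1+Y(X_*))$, and $Y(X_*)>-\frac13$. This proves (4.7).

Every step is directed towards $r$. If $\kappa=0$, Lemma 4.3 gives $|x_{k+1}-r|\le|x_k-r|$. If $\kappa>0$, then $|x_{k+1}-r|\le\max(|x_k-r|,\pi/\kappa)$. So the iterates are bounded.

Suppose that $f(x_k)\not\to0$. By (4.7), the iterates then lie in a compact set $K$ that does not contain $r$. The functions $Y$ and $Y'$ are jointly continuous in $(x,X)\in K\times\mathcal D$. Also $X_2$ depends continuously on $x$, so it stays in a compact subset of $\mathcal D$.

It follows that $Y_1$ is bounded on $K$ and that the secant slope is bounded away from zero. Hence $Z$ is bounded. Since $Y>-1$, we have $X_*\le Z+2$. Therefore $Y(X_*)\le Y_1+\max(0,X_*-1)$ is bounded above. The ratio in (4.7) is then at most some $\theta<1$ in absolute value, which is a contradiction.

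So $f(x_k)\to0$. As $f$ is strictly monotone, $x_k\to r$. ∎

### 4.3. Uniform estimates

Let $\kappa=0$ and $f\in\mathcal S_0$. The method commutes with affine changes of $x$ and scaling of $f$. We may therefore normalize one step so that

$$x=0,\qquad f(0)=-1,\qquad f'(0)=1,\qquad f(\mathbb R)=(-1-1/\alpha,\ 1/\beta),$$

with $\alpha,\beta\ge0$. Put $A=1+\alpha$ and $B=1+\beta$. Then

$$\rho:=\rho(x)=1-\frac1{AB}.$$

Let $g=f^{-1}$ and $\psi=\sqrt{f'\circ g}$. The derivative of $\psi$ is $-\big((f')^{-1/2}\big)'\circ g$, which is nonincreasing. So $\psi$ is positive and concave on $f(\mathbb R)$. If that interval is $\mathbb R$, then $\psi$ is constant, $f$ is affine, and the first node is the root.

**Theorem 4.5.** *For every $n\ge4$ there is a constant $C_n$ such that $M_{n,0}$ satisfies*

$$\rho(x^+)\le C_n\,\rho(x)^{F_{n+1}}$$

*for all $f\in\mathcal S_0$ and all $x\in\mathbb R$.*

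*Proof.* Since $\rho(x^+)<1$, it suffices to treat small $\rho$. Then $\alpha,\beta\le2\rho$, so $[-1,\frac12]$ is at distance at least $1/(4\rho)$ from the ends of the range. Positivity and concavity give $|\psi'/\psi|\le4\rho$ on this interval.

As $g'=\psi^{-2}$ and $\psi(-1)=1$, we obtain $g'=1+O(\rho)$ and $g''=O(\rho)$ there, with absolute constants. Now $g(-1)=0$ and

$$G(t)=1+\frac1{g(-t)}-\frac1{1-t}.$$

So Lemma 4.1 applies with $\delta=O(\rho)$. By (4.1), $\rho t_j=O(\rho^{F_{j+2}})$.

The density of $d$ is at most $8\rho$ on $[-1,\frac12]$. Hence $\rho(x^+)\le8\rho\,|t(X_*)|$. The theorem follows from (4.2) and $F_{n+1}\le2^{n-1}$. ∎

Theorem 4.5 is informative only when $\rho$ is small. The next theorem covers the whole line and has no unspecified constants.

**Theorem 4.6.** *Let $n\ge5$, $f\in\mathcal S_0$ and $x_0\in\mathbb R$. The iterates of $M_{n,0}$ satisfy*

$$\rho(x_{k+1})\le\rho(x_k)^2 \tag{4.8}$$

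*at every step, except possibly the first step that crosses the root. For all $k\ge0$,*

$$\rho(x_k)\le\exp\big(-2^{k-1}\exp(-\Delta)\big). \tag{4.9}$$

*Proof.* Use the normalization above. The function $\Phi$ is nondecreasing on $(0,\infty)$, with

$$\Phi(0+)=\frac1B,\qquad \Phi(+\infty)=1+\tfrac12f''(0)=1+\psi'(-1)\le A.$$

The last inequality holds because $\psi$ is concave, equals $1$ at $-1$, and stays positive for a distance $1/\alpha$ to the left. So the total increase of $\Phi$ is at most

$$\Lambda=A-1/B=A\rho .$$

*Upper bound for $Y(X_*)$.* From the definitions,

$$Y_2=\Phi(X_1)-\Phi(X_2),\qquad Y(T)=\Phi(X_3)-\Phi(T).$$

In particular $|Y_2|\le\Lambda$. We claim that $Y(T)+|Y_2|\le\Lambda$. This is clear if $Y(T)\le0$. Otherwise $R<T<X_3$, and there are two cases:

- If $Y_1>0$, then $X_3\le Z\le X_2\le X_1$.
- If $Y_1<0$, then $X_1\le X_2\le R$.

In both cases $Y(T)$ and $|Y_2|$ are increments of $\Phi$ over nonoverlapping intervals, which proves the claim. Since $|\eta|\le|Y_2|$, it follows that $Y(X_*)\le\Lambda$.

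*One step.* Write $Y_*=Y(X_*)$, so that $f(x^+)=-Y_*/(1+Y_*)$. Definition 2.3 gives

$$d(f(x^+),0)=\Big|\ln\frac{1+BY_*}{1+Y_*/A}\Big| .$$

The quotient is increasing in $Y_*$. If $Y_*\ge0$, then

$$1-\rho(x^+)\ge\frac{1+\Lambda/A}{1+B\Lambda}=\frac{1+\rho}{AB}=1-\rho^2 .$$

If $Y_*=-\zeta<0$, the step crosses the root. By (4.4) and $1+\Lambda\ge A$,

$$\zeta\le\frac{\Lambda}{3(1+\Lambda)}\le\frac\rho3,\qquad\text{so}\qquad \rho(x^+)=\frac{\zeta B\rho}{1-\zeta/A}\le\frac B2\,\rho^2 .$$

Thus (4.8) can fail only at a crossing with $B>2$. This condition implies both $\rho>\frac12$ and $-f(x)\notin f(\mathbb R)$.

*The whole sequence.* Suppose that the first crossing is from $x_j$ to $x_{j+1}$. For $k>j$, (4.7) shows that both $f(x_k)$ and $-f(x_k)$ lie between $f(x_j)$ and $f(x_{j+1})$. Hence no later step is exceptional.

Let $D_0=d(f(x_0),0)$ and $D_1=\Delta-D_0$. Before any exceptional step,

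$$\rho(x_k)\le\rho(x_0)^{2^k}\le\exp\big(-2^k\exp(-D_0)\big),$$

which implies (4.9). If step $j$ is exceptional, then $\rho(x_j)>\frac12$, and so $2^j<\exp D_0$. By Lemma 4.3, $x_{j+1}$ lies between $r$ and $2r-x_0$. Hence $\rho(x_{j+1})\le1-\exp(-D_1)$. For $k>j$ we obtain

$$\rho(x_k)\le\exp\big(-2^{k-j-1}\exp(-D_1)\big)\le\exp\big(-2^{k-1}\exp(-\Delta)\big).\qquad∎$$

## 5. Lower Bounds

In this section an *algorithm* receives $x_0$, makes $N\ge1$ adaptively chosen evaluations of $f$ or its derivatives of any order, and returns a point $\hat x$. It is deterministic and may keep all earlier information. We call its evaluation points $z_1,\dots,z_N$ and put $z_{N+1}=\hat x$.

The proofs use the familiar device of changing a function while preserving earlier answers [11, 12]. Related bounds are known for classes of limited smoothness [13] and for concave functions [14]. Here the changes must also preserve the sign of $Sf$.

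**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following hold for every algorithm.*

*(a) For each $\delta\in(0,1]$ there are a smooth $f\in\mathcal S_0$ and a starting point with $\Delta\le\delta$ and $\rho(\hat x)\ge(c\delta)^{F_{N+1}}$.*

*(b) There are a smooth $f\in\mathcal S_0$ and a starting point with $\Delta\le9N+C$ and $\rho(\hat x)\ge5/6$.*

*Proof of (a).* Take $x_0=0$. Let $\gamma\le\frac14$ be a small positive absolute constant. All implied constants below are absolute and independent of $\gamma$. Define

$$\ell_0=1,\qquad \ell_1=\gamma\delta,\qquad \ell_{j+1}=\gamma^j\ell_j\ell_{j-1}.$$

Then $\ell_{j+1}\le\gamma\ell_j$, and for $j\ge1$,

$$\ell_j=(\gamma\delta)^{F_j}\gamma^{F_{j+3}-j-2}\ge(\gamma^6\delta)^{F_j}. \tag{5.1}$$

A sequence of signs determines centres $c_0=0$, $c_j=c_{j-1}\pm\ell_j$, and nested intervals $I_j=(c_j-\ell_j,c_j+\ell_j)$. Given $I_{j-1}$, the two choices of $I_j$ are disjoint.

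Fix a smooth function $0\le\chi\le1$, with compact support in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Put

$$\mu(s)=\sum_{i=0}^{N-1}\ \sum_{c_i}\frac{4^{-i}}{\ell_i}\,\chi\Big(\frac{s-c_i}{2\ell_i}\Big),$$

where the inner sum runs over all $2^i$ choices of signs. Then $\int\mu\le8$. Define $V$ and $f_0$ by

$$V''=1+\mu,\qquad V(0)=V'(0)=0,\qquad f_0(s)=\int_0^s\exp(-V).$$

On $[-1,1]$ we have $0\le V\le9$ and $|V'|\le9$.

When $z_j$ is announced, choose the sign so that $z_j\notin I_j$. We construct $f_j$ with $f_j(c_j)=0$, agreeing with all earlier answers, and answer query $j$ from $f_j$. Start with $f_1=f_0-f_0(c_1)$.

To pass from $f_j$ to $f_{j+1}$, let $\lambda=\ell_{j-1}/2$ and define $k_j$ as follows.

- If $|z_j-c_j|\ge\lambda/2$, take $k_j(s)=\chi(2(s-c_j)/\lambda)$.
- If $|z_j-c_j|<\lambda/2$ and query $j$ asked for a derivative, take $k_j(s)=\chi((s-c_j)/\lambda)$.
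- Otherwise take $k_j(s)=\chi((s-c_j)/\lambda)\,(s-z_j)/(c_{j+1}-z_j)$.

In each case $k_j(c_{j+1})=1$, and query $j$ gives zero on $k_j$. The earlier queries also give zero, since $k_j$ has compact support in $I_{j-1}$. So we may set

$$f_{j+1}=f_j-f_j(c_{j+1})\,k_j .$$

Since $|c_{j+1}-z_j|\ge\ell_j/2$, we have $k_j^{(m)}=O(\ell_{j-1}^{1-m}/\ell_j)$ for $m\le3$. As long as $|f_j'|\le2$, we have $|f_j(c_{j+1})|\le2\ell_{j+1}$, and therefore

$$(f_{j+1}-f_j)^{(m)}=O(\gamma^j\ell_{j-1}^{2-m}),\qquad m=1,2,3.$$

For small $\gamma$, the case $m=1$ preserves the bound $|f_j'|\le2$ inductively.

Let $f=f_{N+1}$. It equals $f_1$ outside $(-1,1)$. Inside that interval, summation gives

$$f'-f_0'=O(\gamma),\qquad f''-f_0''=O(\gamma),\qquad f'''-f_0'''=O(\gamma\mu).$$

For small $\gamma$ it follows that $f'>0$ and

$$f'f'''-(f'')^2=-(1+\mu)\exp(-2V)+O\big(\gamma(1+\mu)\big)<0 .$$

So $f'$ is log-concave, and $f\in\mathcal S_0$ has the zero $r=c_{N+1}$.

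The range of $f$ has length at most $\sqrt{2\pi}$, and $f'$ is comparable to $1$ on $[-1,1]$. Hence $d(f(s),0)$ and $\rho(s)$ are comparable to $|s-r|$ for $|s|\le\frac34$. Since $|r|\le2\gamma\delta$, we have $\Delta\le\delta$ for small $\gamma$. Finally $|\hat x-r|\ge\ell_{N+1}$, and $\rho$ increases away from $r$. Now (5.1) proves (a).

*Proof of (b).* Choose a smooth convex function $Q$ with

$$Q(s)=s^2\quad(|s|\ge1),\qquad Q(s)=(s-\tfrac14)^2\quad(0\le s\le\tfrac12).$$

It exists because, on each gap, the secant slope lies strictly between the prescribed end slopes:

$$-2<-\tfrac{15}{16}<-\tfrac12,\qquad \tfrac12<\tfrac{15}8<2.$$

Also fix a smooth positive convex function $Q_*$ equal to $s^2$ for $|s|\ge\frac14$.

Take $x_0=-1$. Define centres and intervals as in (a), but with $\ell_j=4^{-j}$, again choosing $z_j\notin I_j$. Start from $p_0(s)=s^2$. Obtain $p_{j+1}$ by replacing $p_j$ on $I_j$ with

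$$\ell_j^2\,Q\big(\pm(s-c_j)/\ell_j\big),$$

where the sign is that of $c_{j+1}-c_j$. Each $p_j$ is smooth and convex, and equals $(s-c_j)^2$ on $I_j$. At the end, replace $p_{N+1}$ on $I_{N+1}$ with the corresponding rescaling of $Q_*$. Call the resulting positive convex function $p$.

The mass $m=\int p^{-2}$ does not depend on the signs, because the two choices at each stage are mirror images. Define

$$H(s)=\frac1m\int_{-\infty}^sp^{-2},\qquad f=H-\tfrac12 .$$

Then $f\in\mathcal S_0$. Outside $I_j$, the values and derivatives of $f$ are determined by $p_j$ and $m$; to the right of $I_j$, use $H(s)=1-m^{-1}\int_s^\infty p^{-2}$. So query $j$ can be answered before the later signs are chosen.

Since $Q\ge\frac1{16}$ outside $(0,\frac12)$, the integral of $p^{-2}$ outside $I_{N+1}$ is at most

$$\tfrac23+384\sum_{j=0}^N64^j\le7\cdot64^{N+1}.$$

The integral over $I_{N+1}$ is $64^{N+1}\int_{-1}^1Q_*^{-2}\ge42\cdot64^{N+1}$. Hence $H(\hat x)\le\frac17$ or $H(\hat x)\ge\frac67$, which gives $\rho(\hat x)\ge\frac56$.

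Moreover $m=O(64^N)$ and $|r|<\frac12$. Since $H(-1)=1/(3m)$ and $1-H(2)=1/(24m)$,

$$\Delta\le\ln(72m^2)\le9N+C.\qquad∎$$

Since $\rho(x_0)\le\Delta$, part (a) with $N=n$ and $\delta\to0$ shows that the exponent $F_{n+1}$ in Theorem 4.5 is the largest possible. Thus $M_{n,0}$ has both the best order and the best uniform order on $\mathcal S_0$.

**Corollary 5.2.** *Let $L\ge1$ and $0<\varepsilon\le1/16$. Let $N(L,\varepsilon)$ be the least number of evaluations with which an algorithm can guarantee $\rho(\hat x)\le\varepsilon$ for all smooth $f\in\mathcal S_0$ and all starting points with $\Delta\le L$. Then*

$$N(L,\varepsilon)=\Theta\big(L+\ln\ln(1/\varepsilon)\big)$$

*as the right side tends to infinity. Each $M_{n,0}$ with $n\ge5$ attains this bound up to a factor depending only on $n$. For fixed $L$ and $\varepsilon\to0$,*

$$N(L,\varepsilon)\sim\log_\varphi\ln(1/\varepsilon),$$

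*and $M_{n,0}$, for $n\ge5$, is asymptotically within a factor $n/(n-1)$ of this number.*

*Proof.* Theorem 5.1 and $F_{N+1}\le\varphi^N$ give

$$N(L,\varepsilon)\ge\max\big\{L/9,\ \log_\varphi\ln(1/\varepsilon)\big\}-O(1).$$

By (4.9), $M_{n,0}$ needs at most $L/\ln2+\log_2\ln(1/\varepsilon)+2$ steps. This proves the first two assertions.

After $L/\ln2+O_n(1)$ steps, $\rho$ is small enough to iterate Theorem 4.5. So

$$\frac{nL}{\ln2}+\frac{n\ln\ln(1/\varepsilon)}{\ln F_{n+1}}+O_n(1)$$

evaluations suffice. Use $F_{n+1}\ge\varphi^{n-1}$, and then let $n$ be arbitrarily large. ∎

The restriction $n\ge4$ cannot be removed within the usual weighted Newton methods with two or three evaluations. These include (1.1) and King's family.

**Proposition 5.3.** *Let $\Omega$ be continuous on its domain, with $\Omega(0)=1$. For $f=\arctan\in\mathcal S_0$, the iteration*

$$x^+=x+h\,\Omega\big(f(x+h)/f(x)\big),\qquad h=-f(x)/f'(x),$$

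*has a starting point from which it is undefined or fails to converge to the root.*

*Proof.* The ratio $f(x+h)/f(x)$ is continuous for $x>0$ and tends to $0$ as $x\to0$. It equals $-1$ at a point where $x+h=-x$. Such a point exists because $|h|/x$ tends to $1$ at $0$ and to infinity at infinity. So the ratio takes every value in $[-1,0)$.

If $\Omega$ is undefined or zero at one of these values, the conclusion follows. Otherwise $\Omega(-1)>0$. As $|x|\to\infty$, the ratio tends to $-1$ and $|h|\sim\pi x^2/2$. Hence $|x^+|\ge2|x|$ for all large $|x|$ at which the step is defined. ∎

## 6. Some Particular Forms and Examples

### 6.1. The eighth-order method

In the original variables, $M_{4,0}$ reads

$$w=x-\frac{f(x)}{f'(x)},\qquad z=w-\frac{f(x)}{f(x)-2f(w)}\,\frac{f(w)}{f'(x)},\qquad x^+=x+\frac{w-x}{X_3}.$$

Here $X_3$ is given by (3.4), with

$$Y_1=\frac{f(w)}{f(x)-f(w)},\qquad Y_2=\frac{f(z)}{f(x)-f(z)}.$$

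The first two steps are Ostrowski's method. The point $x+(w-x)/Z$ is the zero of the linear fractional interpolant used in [1].

The two constructions therefore start from the same interpolant. The family in [1] takes a weighted Newton step with its derivative. We take its zero, which cannot lie beyond the root when $f\in\mathcal S_0$, and add a bounded correction to reach order eight.

### 6.2. Functions covered

Table 1 lists some examples. Any constant in the range of $f$ may be subtracted from $f$.

**Table 1.** Admissible values of $\kappa$.

| $f(x)$ | $Sf$ | Sufficient value of $2\kappa^2$ |
|---|---|---|
| $\arctan x$ | $-2/(1+x^2)^2$ | $0$ |
| $\tanh x$ | $-2$ | $0$ |
| $\exp x$ | $-1/2$ | $0$ |
| standard normal distribution function | $-1-x^2/2$ | $0$ |
| $\sinh x$ | at most $1$ | $1$ |
| $x^3+x$ | at most $6$ | $6$ |
| $x-\lambda\sin x$, $0\le\lambda<1$ (Kepler) | at most $\lambda/(1-\lambda)$ | $\lambda/(1-\lambda)$ |

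The choice $\kappa=0$ covers the quantile equation of every positive $C^2$ log-concave density on $\mathbb R$. This includes all gamma and beta distributions after a logarithmic or logit change of variable. It also covers Student's distribution with $\nu\ge1$ degrees of freedom, since $(1+x^2/\nu)^{(\nu+1)/4}$ is convex. Finally, the identity $S(f\circ g)=(Sf\circ g)(g')^2+Sg$ shows that the condition $Sf\le0$ is preserved under composition.

## 7. Conclusions

For functions with nonvanishing derivative and a known upper bound on the Schwarzian, global convergence requires no loss of order and no extra evaluation once four evaluations are allowed. When $Sf\le0$, one rational method attains both the Kung–Traub order $2^{n-1}$ and the best uniform order $F_{n+1}$. With five evaluations per step, its worst-case cost is within an absolute constant factor of that of any deterministic algorithm.

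The global results require $f$ to be defined on the whole line. The uniform rates are proved only for $\kappa=0$, and the explicit bound (4.9) only for $n\ge5$. When $f(w)$ and $f(z)$ nearly coincide in a flat tail, $Z$ is large. The step of $M_{4,0}$ is then short, and for $n\ge5$ the difference $X_3-Y_3$ is subject to cancellation. Behaviour in floating-point arithmetic has not been analysed or tested here.
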